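\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{An elementary proof of the Catoni--Giulini bound\\
for the mean of a random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the dimension-free
deviation bound of Catoni and Giulini for the norm-thresholded empirical
mean. Their PAC-Bayesian argument is replaced by an induction that uses
only the triangle inequality and $e^x \geq 1 + x$. The estimator and the
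hypotheses are unchanged, and one constant is slightly improved.
\end{abstract}

\section{Introduction}

A finite variance is enough to estimate a mean with sub-Gaussian
deviations. We refer to \citet{Cat12} for real random variables. For
random vectors, \citet{Min15} obtained dimension-free bounds, and
\citet{LM19} reached the Gaussian rate
$\sqrt{T/n} + \sqrt{v \log(\delta^{-1})/n}$, where $T$ and $v$ are the
trace and the largest eigenvalue of the covariance matrix, and
$1 - \delta$ is the confidence level. \citet{CG18} showed that one gets
this rate, with nearly exact constants and up to explicit remainder terms,
by projecting the observations on a ball and averaging them. Their proof
applies a PAC-Bayesian inequality to Gaussian perturbations of a
direction. \citet{CWR25} use the same method for a sequential version of
the estimator. \citet{WCMR24} use instead the martingale method of
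\citet{Pin94}, which covers smooth Banach spaces, but their confidence
term involves a moment of the norm in place of $v$. The roles of $T$ and
$v$ can also be separated by more elaborate tools, such as the version of
Talagrand's inequality due to \citet{Bou02} or the log-determinant
supermartingales of \citet{Jan26}.

We prove the bound of Catoni and Giulini, constants included, without any
of these tools. We follow the quantity $\sqrt{\norm{S_k}^2 + (n-k)s}$ along
the partial sums $S_k$, where $s$ is a constant, and show that its
exponential moment grows at each step by no more than a one-dimensional
Laplace transform. This quantity is borrowed from online learning, where it
underlies the minimax strategy of \citet{ABRT08} for linear losses on a
ball. Bounding a function of the norm one increment at a time is the
approach of \citet{Pin94}, and \citet{RS17} use online strategies to reduce
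a vector martingale to a real one. The step that we have not seen elsewhere
is the cancellation in Lemma~\ref{lem}, which lets $s$ be governed by the
second moment of the increments instead of their largest squared norm. The
elementary estimates of the bias and variances after thresholding are those
of \citet{CG18}, and are proved again below.

\section{Bounding the error of the thresholded mean}

Let $X_1, \dots, X_n$ be independent copies of a random vector
$X \in \R^d$ with mean $m$. For $\lambda > 0$, let $P$ be the Euclidean
projection on the closed ball of center $0$ and radius $1/\lambda$. The
estimator of Catoni and Giulini is
\[
\wh{m} = \frac{1}{n} \sum_{i=1}^n P(X_i), \qquad
P(x) = \frac{x}{\max\{1, \lambda \norm{x}\}}.
\]
We write $r_- = \max\{0, -r\}$ and
\[
g_1(t) = \frac{e^t - 1}{t} = \int_0^1 e^{tu} \, \mathrm{d}u, \qquad
g_2(t) = \frac{2(e^t - 1 - t)}{t^2} = 2 \int_0^1 (1-u) e^{tu} \, \mathrm{d}u.
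\]
The integrals show that both functions are increasing and equal to $1$ at
$t = 0$.

\begin{prop}
\label{prop}
Suppose that $\E(\norm{X}^2) < \infty$, and let $v > 0$ satisfy
$\E(\ip{\theta}{X-m}^2) \leq v$ for every unit vector $\theta$. Given
$\mu > 0$ and $\delta \in (0,1)$, set
\[
a = g_2(2\mu), \qquad
\lambda = \frac{1}{\mu} \sqrt{\frac{2 \log(\delta^{-1})}{a v n}}, \qquad
T = \max \bigl\{ \E(\norm{X-m}^2), v \bigr\},
\]
and let $b \geq e^{2\mu}$. Then, with probability at least $1 - \delta$,
\[
\norm{\wh{m} - m} \leq \sqrt{\frac{2 a v \log(\delta^{-1})}{n}}
+ \sqrt{\frac{bT}{n}}
+ \inf_{p \geq 1} \frac{C_p}{n^{p/2}}
+ \inf_{p \geq 2} \frac{C'_p}{n^{p/2}},
\]
where
\begin{align*}
C_p & = K_p \sup_{\norm{\theta} = 1}
\E \bigl( \norm{X}^p \ip{\theta}{X-m}_- \bigr), \\
C'_p & = K_p \, \E \bigl( \norm{X}^p \bigr) \norm{m}
\Biggl( 1 + \sqrt{\frac{a \log(\delta^{-1})}{2 v n}} \, \norm{m} \Biggr), \\
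K_p & = \frac{1}{p+1} \biggl( \frac{p}{(p+1)\mu} \biggr)^p
\biggl( \frac{2 \log(\delta^{-1})}{a v} \biggr)^{p/2}.
\end{align*}
\end{prop}

\paragraph{Remarks}
Proposition 2.1 of \citet{CG18} is the case
\[
b = e^{2\mu} \, g_1 \Biggl( \mu^2
\sqrt{\frac{2 a v}{T \log(\delta^{-1})}} \; \Biggr) > e^{2\mu}.
\]
The factor $g_1$ can therefore be dropped. It arises because Gaussian
smoothing with variance $1/\beta$ leads to a mixed moment of the form
$\E \exp \bigl( \ip{\theta}{Z} + \norm{Z}^2/(2\beta) \bigr)$, which must be
expanded in both terms before $\beta$ is tuned. The regret bound of
gradient descent with step $1/\beta$ would lead to the same moment. Neither
this moment nor the parameter $\beta$ occurs below. The proof also makes no
use of the dimension, and applies as written in a separable Hilbert space.

\paragraph{Proof}
Write $Y = P(X) = \alpha X$, where
$\alpha = 1/\max\{1, \lambda\norm{X}\} \in (0,1]$, and put
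$\wt{m} = \E(Y)$ and $\varepsilon = \E(1 - \alpha)$. We bound the bias
$\wt{m} - m$ and then the fluctuation $\wh{m} - \wt{m}$.

Either $\alpha = 1$ or $\alpha \lambda \norm{X} = 1$. Since $u^p(1-u)$ is
largest on $[0,1]$ at $u = p/(p+1)$, we have for all $p \geq 1$
\begin{equation}
\label{eq:alpha}
1 - \alpha = \alpha^p (1 - \alpha) \lambda^p \norm{X}^p
\leq \frac{p^p}{(p+1)^{p+1}} \lambda^p \norm{X}^p
= \frac{K_p}{n^{p/2}} \norm{X}^p.
\end{equation}
As $\wt{m} - m = - \E \bigl[ (1-\alpha)(X-m) \bigr] - \varepsilon m$, it
follows that
\begin{equation}
\label{eq:bias}
\norm{\wt{m} - m}
\leq \sup_{\norm{\theta} = 1} \E \bigl[ (1-\alpha) \ip{\theta}{X-m}_- \bigr]
+ \varepsilon \norm{m}
\leq \inf_{p \geq 1} \frac{C_p}{n^{p/2}} + \varepsilon \norm{m}.
\end{equation}

The fluctuation is handled by the next lemma.

\begin{lemma}
\label{lem}
Let $Z_1, \dots, Z_n$ be independent copies of a random vector $Z$ with
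$\norm{Z} \leq c$. Let $s > 0$ satisfy $e^c \, \E(\norm{Z}^2) \leq s$, and
put $M = \sup_{\norm{\theta} \leq 1} \E \, e^{\ip{\theta}{Z}}$. Then
\[
\E \, e^{\norm{Z_1 + \dots + Z_n}} \leq M^n e^{\sqrt{ns}}.
\]
\end{lemma}

\noindent\emph{Proof of the lemma.}
Let $S_k = Z_1 + \dots + Z_k$, with $S_0 = 0$, and
\[
R_k = \sqrt{\norm{S_k}^2 + (n-k)s}, \qquad 0 \leq k \leq n.
\]
Since $R_0 = \sqrt{ns}$ and $R_n = \norm{S_n}$, it suffices to show that
$\E \, e^{R_k} \leq M \, \E \, e^{R_{k-1}}$ for $1 \leq k \leq n$.

Put $R = R_{k-1} > 0$, $\Delta = R_k - R$ and $\theta = S_{k-1}/R$, so that
$\norm{\theta} \leq 1$. As $R_k$ is the norm of
$\bigl( S_{k-1}, \sqrt{(n-k)s} \, \bigr) + (Z_k, 0)$, the triangle
inequality gives $\Delta \leq c$. Moreover,
\[
\Delta \leq \Delta + \frac{\Delta^2}{2R} = \frac{R_k^2 - R^2}{2R}
= \ip{\theta}{Z_k} - \frac{s - \norm{Z_k}^2}{2R}.
\]
Using $e^x \geq 1 + x$ and then $\Delta \leq c$, we get
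\[
e^{\ip{\theta}{Z_k}}
\geq e^{\Delta} \biggl( 1 + \frac{s - \norm{Z_k}^2}{2R} \biggr)
\geq \Bigl( 1 + \frac{s}{2R} \Bigr) e^{\Delta}
- \frac{e^c \norm{Z_k}^2}{2R}.
\]
Now condition on $S_{k-1}$, which determines $R$ and $\theta$ and is
independent of $Z_k$. Since $M \geq 1$ (take the zero vector in its
definition),
\[
\Bigl( 1 + \frac{s}{2R} \Bigr) \E \bigl( e^{\Delta} \mid S_{k-1} \bigr)
\leq M + \frac{s}{2R} \leq \Bigl( 1 + \frac{s}{2R} \Bigr) M.
\]
The common factor cancels, leaving
$\E ( e^{R_k} \mid S_{k-1} ) \leq M e^{R_{k-1}}$. \hfill $\square$

\medskip

We apply the lemma to $Z = \mu\lambda (Y - \wt{m})$ and
$Z_i = \mu\lambda \bigl( P(X_i) - \wt{m} \bigr)$. Both $Y$ and $\wt{m}$
have norm at most $1/\lambda$, so we may take $c = 2\mu$. The mean
minimizes the expected squared distance, and $P$, as a projection on a
convex set, is $1$-Lipschitz. Hence
\[
\E \bigl( \norm{Y - \wt{m}}^2 \bigr)
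\leq \E \bigl( \norm{P(X) - P(m)}^2 \bigr) \leq T,
\]
and we may take $s = b \mu^2 \lambda^2 T$. To bound $M$, let
$\norm{\theta} \leq 1$ and write $Y - m = \alpha (X-m) + (1-\alpha)(-m)$.
By convexity of the square,
\[
\E \bigl( \ip{\theta}{Y - \wt{m}}^2 \bigr)
\leq \E \bigl( \ip{\theta}{Y - m}^2 \bigr)
\leq \E \bigl[ \alpha \ip{\theta}{X-m}^2 + (1-\alpha) \ip{\theta}{m}^2 \bigr]
\leq v + \varepsilon \norm{m}^2.
\]
As in the proof of Bennett's inequality,
$e^t = 1 + t + g_2(t) t^2/2 \leq 1 + t + a t^2/2$ for $t \leq 2\mu$. Taking
$t = \ip{\theta}{Z}$, which is centered, gives
\[
\log M \leq M - 1
\leq \frac{a \mu^2 \lambda^2}{2} \bigl( v + \varepsilon \norm{m}^2 \bigr).
\]

By Lemma~\ref{lem} and Markov's inequality, with probability at least
$1 - \delta$,
\[
n \mu \lambda \norm{\wh{m} - \wt{m}} = \norm{Z_1 + \dots + Z_n}
\leq \sqrt{ns} + n \log M + \log(\delta^{-1}).
\]
Dividing by $n\mu\lambda$ and inserting the value of $\lambda$, we obtain
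\begin{align*}
\norm{\wh{m} - \wt{m}}
& \leq \sqrt{\frac{bT}{n}}
+ \frac{a \mu \lambda}{2} \bigl( v + \varepsilon \norm{m}^2 \bigr)
+ \frac{\log(\delta^{-1})}{n \mu \lambda} \\
& = \sqrt{\frac{bT}{n}} + \sqrt{\frac{2 a v \log(\delta^{-1})}{n}}
+ \varepsilon \norm{m}^2 \sqrt{\frac{a \log(\delta^{-1})}{2 v n}}.
\end{align*}
Add \eqref{eq:bias} to this inequality. By \eqref{eq:alpha},
$\varepsilon \leq K_p \, n^{-p/2} \, \E(\norm{X}^p)$, so the two terms
containing $\varepsilon$ sum to at most $C'_p / n^{p/2}$ for every
$p \geq 2$. This proves Proposition~\ref{prop}. \hfill $\square$

\end{document}
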